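\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}

\title{On the risk measures that prevent default in non-concave optimization under frequent audits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a company with limited liability that maximizes the expected utility of its surplus in a Black--Scholes market. At each of $n$ audit dates, the law of its next gain, scaled by its surplus and by the square root of time, has to pass a risk test. The company may hold options or trade between audits. We determine what such a regulation achieves as $n\to\infty$. First, we characterize the tests that eliminate default. For a convex tail risk measure, the condition is that a loss of size $m$ is tolerated only with probability $o(m^{-2})$. Value-at-Risk and Expected Shortfall do not eliminate default, but suitable spectral risk measures do. Second, on either side of this threshold we identify the limit of the company's problem as a stochastic control problem. Third, we classify these tests up to equivalence. In contrast to known results for terminal constraints and for frozen portfolios, Value-at-Risk is equivalent neither to Expected Shortfall nor to any other convex tail risk measure.
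\end{abstract}

\noindent\textbf{Keywords:} Value-at-Risk, Expected Shortfall, Limited liability, Non-concave optimization, Dynamic risk constraints, Scaling limit

\section{Introduction}

Expected utility maximization is the usual framework for judging a regulatory risk measure: one lets an investor respond optimally to the risk constraint and inspects the resulting wealth. In this way Basak and Shapiro \cite{BS} found that a Value-at-Risk (VaR) constraint can deepen the losses in the worst states, whereas a constraint on the discounted shortfall reduces them. Findings of this kind support the move from VaR to Expected Shortfall.

One line of later work takes limited liability into account. The objective is then non-concave and the investor wants to gamble \cite{Car}. If losses are unbounded, neither VaR nor Expected Shortfall restrains such an investor \cite{AB}. Chen, Stadje and Zhang \cite{CSZ} consider a surplus-driven company with non-negative assets. They show that, for thresholds close to the debt level, terminal constraints based on VaR and on Expected Shortfall lead to the \emph{same} optimal wealth, which vanishes with positive probability. They close by asking which risk measure would do better.

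A second line of work imposes the constraint repeatedly, as supervisors do. Most of it computes the risk as if the current stock position were frozen \cite{Yiu,CHI,RW,ABT}. A risk limit then becomes a position limit, and VaR and Expected Shortfall are again equivalent \cite{CHI,ABT}. Constraints on the true law of wealth at a fixed number of dates are studied in \cite{SW,JKT,CNS}, and Shi and Werker \cite{SW} report similar optimal portfolios under the two measures. Armstrong, Brigo and Tse \cite{ABT} observe that a trader with unbounded losses can evade a dynamic Expected Shortfall limit by rolling over digital options. To our knowledge, it has remained open which risk measures withstand such strategies, and what repeated constraints on the true law amount to when audits are frequent.

We answer both questions for the company of \cite{CSZ}. The regulator requires the surplus to cover the risk of the next period, scaled by the square-root-of-time rule of banking supervision \cite{Basel}. The risk is assessed by a general law-invariant test, which need not be convex.

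Our first result is a necessary and sufficient condition for frequent audits to eliminate default (Theorem \ref{thm:default}). For a coherent tail risk measure $\rho$ it reads
\begin{equation}\label{eq:sqrt}
\rho(-\one_A)\big/\sqrt{\PP(A)}\longrightarrow\infty\qquad\text{as }\PP(A)\to0 .
\end{equation}
Expected Shortfall weights a rare loss in proportion to its probability and fails \eqref{eq:sqrt}. Tighter limits are no remedy, because they remove the gains from investment before they rule out default. Spectral measures with a sufficiently singular weight satisfy \eqref{eq:sqrt}. For a power utility and a generous limit, they induce exactly the default-free wealth that the company itself likes best (Theorem \ref{thm:wealth}). This answers the question of \cite{CSZ} for repeated audits.

Our second result identifies the limit of the company's problem (Theorem \ref{thm:limit}). No test acts as a position limit. The company can reach any expected return, and the test only determines how much volatility comes with it. If the test is lenient towards rare losses, as VaR and Expected Shortfall are, the company can in addition stake all its assets on fair bets, and it does so with positive probability whatever its initial capital. Our third result is that this trade-off and the availability of these bets determine a test up to equivalence (Theorem \ref{thm:equiv}). The equivalence of VaR and Expected Shortfall then breaks down. For instance, under a 99\% VaR limit, however tight, the company keeps at least 44\% of the market's Sharpe ratio at every level of leverage.

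The main difficulty is a lack of compactness. The acceptable one-period gains have unbounded variance, their set may be non-convex, and the objective is non-concave exactly where the risk limit degenerates. We combine a truncation estimate for a single period with the mollification of supersolutions, a technique that we take from Krylov \cite{Kry}. Our bets on rare losses are variants of the rolled digital options of \cite{ABT}.\footnote{Scaling limits of iterated risk measures of a given position are derived by Stadje \cite{Sta}. Dan\'ielsson and Zigrand \cite{DZ} show that the square-root-of-time rule understates risk when prices jump. Here prices are continuous, and the jumps are manufactured by the company.}

Section 2 introduces the tests and the optimization problem, and Section 3 recalls the known equivalence results. Section 4 contains the default criterion, the limit theorem and the description of the optimal wealth. Section 5 treats equivalence, and Section 6 concludes. The proofs are collected in the appendices.

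\section{The model}

\subsection{The financial market}

Let $W$ be a Brownian motion with augmented filtration $(\mathcal F_t)$. All amounts are discounted. The stock follows $\dd S_t=\sigma_SS_t(\theta\,\dd t+\dd W_t)$ with $\sigma_S,\theta>0$. The market is complete, with state price density $\xi_t=\exp(-\theta W_t-\theta^2t/2)$ and pricing measure $\QQ$. We divide $[0,T]$ into $n$ periods of length $h=T/n$ and put
\[
G_k=\frac{W_{kh}-W_{(k-1)h}}{\sqrt h},\qquad \zeta_k=\exp\big(-\theta\sqrt h\,G_k-\theta^2h/2\big).
\]
We write $(G,\zeta)$ for a generic copy of this pair, $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $q_Z$ for the quantile function of $Z$.

\subsection{The model setup with a repeated regulatory constraint}

\subsubsection{The risk tests}

\begin{definition}
A \emph{test} is a set $\A$ of probability laws on $\mathbb R$ with the following properties, where $Z\in\A$ (``$Z$ passes'') means that the law of the gain $Z$ lies in $\A$.
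\begin{enumerate}[(T1)]
\item If $Z\in\A$ and $Z'\ge Z$, then $Z'\in\A$. Some constants pass, but not all.
\item There is $\kappa>0$ such that $tZ-(1-t)\kappa\in\A$ for all $Z\in\A$ and $t\in[0,1]$.
\item For each $\eps>0$ there is $\beta(\eps)\in(0,\frac12]$ such that $(Z\wedge m)+\eps\in\A$ whenever $Z\in\A$, $m\ge0$ and $\PP(Z>m)\le\beta(\eps)$.
\end{enumerate}
\end{definition}

Condition (T2) holds for $\A=\{\rho\le\kappa\}$ if $\rho$ is a normalized monetary risk measure that is convex or positively homogeneous. Condition (T3) says that rare large gains cannot offset losses, and it is what we mean by a \emph{tail} risk measure. Table \ref{tab:tests} gives examples.

\begin{definition}
Let $\A_0$ be the set of bounded $Z\in\A$ with $\E[Z]=0$. The test is \emph{$L^1$-bounded} if $\sup_{Z\in\A_0}\E|Z|<\infty$. Its \emph{crash allowance} is
\[
\pi(m)=\sup\{\PP(A):-m\one_A\in\A\},\qquad m>0 .
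\]
The test is \emph{strict} if it is $L^1$-bounded and $m^2\pi(m)\to0$ as $m\to\infty$. It is \emph{lenient} if $m^2\pi(m)\to\infty$.
\end{definition}

We call a test \emph{risk-averse} if $\E[Z\mid\one_B]$ passes whenever $Z\in\A$ is bounded and $B$ is an event. This holds for law-invariant convex risk measures \cite{JST,FS}, and by Jensen's inequality for all tests in Table \ref{tab:tests} except VaR. Risk-averse tests are $L^1$-bounded (Lemma \ref{lem:basic}).

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Test & $Z$ passes if & $\pi(m)$, $m$ large & Type\\
\hline
VaR & $\PP(Z<-\kappa)\le\alpha$ & $\alpha$ & lenient\\
Average VaR (AVaR) & $\frac1\alpha\int_0^\alpha q_Z(u)\,\dd u\ge-\kappa$ & $\alpha\kappa/m$ & lenient\\
Expected Shortfall (ESP) & $\E[(Z+\kappa)^-]\le\epsilon$ & $\epsilon/(m-\kappa)$ & lenient\\
Power shortfall & $\E[((Z+\kappa)^-)^q]\le\epsilon$ & $\epsilon/(m-\kappa)^q$ & strict iff $q>2$\\
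Spectral & $\int_0^\alpha q_Z(u)\,\dd(u/\alpha)^{1/q}\ge-\kappa$ & $\alpha(\kappa/m)^q$ & strict iff $q>2$\\
Entropic & $\E[e^{-Z}]\le e^\kappa$ & $(e^\kappa-1)/(e^m-1)$ & strict\\
\hline
\end{tabular}
\caption{Examples of tests, with $\kappa,\epsilon>0$, $0<\alpha<\frac12$ and $q\ge1$. The first three are named as in \cite{CSZ}. The power shortfall and spectral tests are lenient for $q<2$.}
\label{tab:tests}
\end{table}

\subsubsection{The optimization problem under repeated audits}

The company has debt $D>0$, initial assets $x_0>D$ and initial surplus $y_0=x_0-D$. A \emph{plan} is a sequence of $\mathcal F_{kh}$-measurable surplus values $Y_k$, $k=0,\dots,n$, with $Y_0=y_0$ and
\[
Y_k\ge-D,\qquad \E[\zeta_{k+1}Y_{k+1}\mid\mathcal F_{kh}]\le Y_k,\qquad Y_{k+1}=Y_k\ \text{ on }\{Y_k\le0\}.
\]
Thus the assets are non-negative, the budget constraint holds in every period, and a company found without surplus is closed. The terminal wealth is $X_T=D+Y_n$, and we call $\{Y_n\le0\}$ \emph{default}. A plan is \emph{compliant} if, almost surely on $\{Y_k>0\}$,
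\begin{equation}\label{eq:rule}
\text{the conditional law of }\ Z_{k+1}=\frac{Y_{k+1}-Y_k}{\sqrt h\,Y_k}\ \text{ given }\mathcal F_{kh}\text{ lies in }\A,\qquad 0\le k<n .
\end{equation}
For $\A=\{\rho\le\kappa\}$ with $\rho$ positively homogeneous, this is the capital requirement $Y_k\ge\rho(Y_{k+1}-Y_k)/(\kappa\sqrt h)$.

The utility function $U:[0,\infty)\to[0,\infty)$ is continuous, strictly increasing and strictly concave, with $U(0)=0$ and $U(y)\le C(1+y^p)$ for some $p\in(0,1)$. We study the value and the largest permitted default probability,
\[
V_n=\sup\E[U(Y_n^+)],\qquad \PD_n=\sup\PP(Y_n\le0),
\]
where both suprema run over the compliant plans. A sequence of compliant plans, one for each $n$, is \emph{asymptotically optimal} if $V_n-\E[U(Y_n^+)]\to0$.

\section{Review of the existing equivalence results}

\subsection{A single constraint on the terminal wealth}

Let $\wh D>D$ be the unique maximizer of $U(x-D)/x$, and put $\wh y=\wh D-D$. The concave envelope $\wh U$ of $y\mapsto U(y^+)$ on $[-D,\infty)$ equals $U(\wh y)(y+D)/\wh D$ for $y\le\wh y$ and $U(y)$ for $y\ge\wh y$.

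For a smooth utility with the Inada conditions, the unregulated company chooses the wealth $(D+(U')^{-1}(\nu\xi_T))\one_{\{\xi_T<\bar\xi\}}$ with suitable constants $\nu$ and $\bar\xi$. It is either zero or at least $\wh D$ \cite{Car,CSZ}. For a threshold $L\le\wh D$, the constraints $\PP(X_T<L)\le\alpha$ and $\E[(L-X_T)^+]\le\alpha L$ have the same solution, which vanishes with probability $\alpha$ when they bind \cite{CSZ}. A company that is not allowed to default chooses instead the insured wealth
\begin{equation}\label{eq:insured}
X_T^{\mathrm{ins}}=D+(U')^{-1}(\nu\xi_T),\qquad\text{with $\nu$ determined by }\E[\xi_TX_T^{\mathrm{ins}}]=x_0 .
\end{equation}

\subsection{Dynamic constraints on a frozen portfolio}

If a stock position is held fixed over a short period, the scaled gain in \eqref{eq:rule} is approximately $\sigma G$, where $\sigma$ is the volatility of the surplus. On such gains a test is merely an upper bound on $\sigma$, so two tests with the same bound cannot be told apart. This is the mechanism behind the equivalence results of \cite{CHI,ABT}. We use the results of this section for comparison only.

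\section{Non-concave utility maximization under frequent audits}

\subsection{The tests that eliminate default}

\begin{theorem}\label{thm:default}
Let $\A$ be a test.
\begin{enumerate}[i)]
\item $\PD_n\to0$ if and only if $\A$ is strict. For every test,
\begin{equation}\label{eq:lowerPD}
\PD_n\ge1-\big(1-\pi(h^{-1/2})\big)^n ,
\end{equation}
and for a strict test there is $c>0$ such that $\PD_n\le n\,\pi(c\,h^{-1/2})$ for all large $n$.
\item Suppose that $\limsup_{m\to\infty}m^2\pi(m)>0$, and let $U(y)=\sqrt y$. If $\theta$ and $y_0$ are small enough, every asymptotically optimal sequence satisfies $\limsup_n\PP(X_T<D)>0$.
\item Let $\A$ be $L^1$-bounded, let $U(y)=\sqrt y$, and replace $\sqrt h$ in \eqref{eq:rule} by numbers $\ell_n>0$. These can be chosen so that $\PD_n\to0$ and $\liminf_nV_n>U(y_0)$ if and only if $\A$ is strict.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:sqrt}
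Under a risk-averse test, the default probability tends to zero along all asymptotically optimal sequences, for every company and every $\theta$, if and only if $m^2\pi(m)\to0$. For a test $\{\rho\le\kappa\}$ with $\rho$ coherent, this condition is \eqref{eq:sqrt}.
\end{corollary}

\begin{proof}
The first claim follows from parts i) and ii). For the second, let $g(u)=\rho(-\one_A)$ for $\PP(A)=u$. Then $g$ is non-decreasing, $g(u)\ge u$, and $\pi(m)=\sup\{u:g(u)\le\kappa/m\}$. Hence $\pi(m)=o(m^{-2})$ exactly if $g(u)/\sqrt u\to\infty$.
\end{proof}

\begin{remark}
\begin{enumerate}[i)]
\item Coherence is not what separates good tests from bad ones. The spectral tests are coherent for all $q\ge1$, and $q=1$ is AVaR. They eliminate default exactly for $q>2$, and then $\PD_n$ is of order $n^{1-q/2}$. The level $\alpha$ and the limit $\kappa$ affect only the constants.
\item By part iii), the exponent $2$ is not an artifact of the square-root-of-time rule. No rescaling of an AVaR or ESP test both excludes default and lets the company benefit from the risk premium.
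\item The upper bound on $\PD_n$ uses the market only through $\|\zeta-1\|_3=O(\sqrt h)$. It holds in every It\^o market with a bounded market price of risk, complete or not.
\end{enumerate}
\end{remark}

\subsection{The limit problem}

Each $Z\in\A_0$ can be realized as the increasing payoff $q_Z(\Phi(G))$. Held period after period, it generates a drift and a variance. We collect these pairs in
\[
\K=\big\{(\mu,\sigma^2):\ \mu=\theta\,\E[G\,q_Z(\Phi(G))],\ \sigma^2=\E[Z^2],\ Z\in\A_0\big\}.
\]
The \emph{frontier} of the test and its conjugate are
\[
\Psi(\sigma)=\sup\{\mu:(\mu,\sigma^2)\in\operatorname{conv}\K\},\qquad F(c)=\sup_{(\mu,\sigma^2)\in\K}\Big\{\mu-\frac c2\sigma^2\Big\},\quad c>0 .
\]
The frontier is continuous, and $0\le\Psi(\sigma)\le\theta\sigma$ (Lemma \ref{lem:basic}). For $d\in\{0,D\}$ consider the controlled process
\begin{equation}\label{eq:sde}
\dd\bar Y_t=\bar Y_t\big(\Psi(\sigma_t)\,\dd t+\sigma_t\,\dd B_t\big)+\lambda_t(\bar Y_t+d)\,\dd t,\qquad\bar Y_0=y>0 .
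\end{equation}
Here $B$ is a Brownian motion on any filtered probability space, and the controls $\sigma,\lambda\ge0$ are bounded and progressively measurable. With $\Lambda_t=\int_0^t\lambda_s\,\dd s$, define
\[
v_d(\tau,y)=\sup_{\sigma,\lambda}\E\big[e^{-\Lambda_\tau}U(\bar Y_\tau)\big].
\]
For $d=D$, the company loses all its assets at rate $\lambda$ and collects the fair premium for this risk. For $d=0$, it can stake only its own surplus. The control $\lambda$ is then useless, because it multiplies $\bar Y$ by $e^\Lambda$ and $e^{-\Lambda}U(e^\Lambda y)\le U(y)$.

\begin{theorem}\label{thm:limit}
For every test, all limit points of $V_n$ lie in $[v_0(T,y_0),v_D(T,y_0)]$. Moreover,
\[
\lim_{n\to\infty}V_n=\begin{cases}v_0(T,y_0)&\text{if the test is strict},\\ v_D(T,y_0)&\text{if the test is lenient}.\end{cases}
\]
\end{theorem}

\begin{remark}
\begin{enumerate}[i)]
\item Under a lenient test, $\lambda$ is unrestricted and does not affect the frontier. Gambling with the debt holders' money uses none of the risk budget.
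\item The proof also shows that $v_d$ is the infimum of the non-negative classical supersolutions of
\[
\min\Big\{w_\tau-\sup_{\sigma\ge0}\big[\Psi(\sigma)yw_y+\tfrac12\sigma^2y^2w_{yy}\big],\ w-(y+d)w_y\Big\}=0,\qquad w(0,\cdot)=U .
\]
\item The plans that we construct hold only European options expiring at the next audit. Hence the results are unchanged if trading between audits is forbidden and such options are available.
\end{enumerate}
\end{remark}

\subsection{The optimal terminal wealth}

For $a\in(0,1)$, we write $a\A=\{aZ:Z\in\A\}$ for the tightened test.

\begin{theorem}\label{thm:wealth}
The following holds along every asymptotically optimal sequence.
\begin{enumerate}[i)]
\item Let the test be lenient. Then $\PP(\eps<X_T<\wh D-\eps)\to0$ for all $\eps>0$. If $U\in C^2(0,\infty)$ has bounded relative risk aversion, then $v_D(T,y_0)>v_0(T,y_0)$, and there is $c>0$ such that
\[
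\liminf_{n\to\infty}\PP(X_T\le\eps)\ge c\qquad\text{for all }\eps>0 .
\]
\item Let $\A$ be lenient and $L^1$-bounded, and let $x_0<\wh D$. Let $P_a$ be any weak limit point of the laws of $X_T$ under the test $a\A$. As $a\to0$, $P_a$ converges weakly to
\[
(1-x_0/\wh D)\,\delta_0+(x_0/\wh D)\,\delta_{\wh D}.
\]
\item Let the test be strict and $U(y)=y^{1-\gamma}/(1-\gamma)$ with $0<\gamma<1$. Then $V_n\to U(y_0e^{F(\gamma)T})$. If $(\theta/\gamma)G$ passes the test, then $X_T\to X_T^{\mathrm{ins}}$ in probability.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}[i)]
\item Under VaR, AVaR and ESP, the optimal wealth has the same gap $(0,\wh D)$ as without regulation. Default persists for every limit and every initial capital. Although the company is closed at the first audit that finds it insolvent, the debt holders recover nothing in the limit.
\item A very tight AVaR or ESP limit turns a weakly capitalized company into a pure lottery. A strict test does not have to be tight: it may accept the company's preferred Gaussian position and still induce \eqref{eq:insured}.
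\end{enumerate}
\end{remark}

\paragraph{Numerical illustration.}
We take $\theta=0.25$, $T=1$ and $\gamma=0.5$ from \cite{CSZ}, and daily audits, $n=250$. Each test in Table \ref{tab:num} is calibrated so that $(\theta/\gamma)G$ just passes, so the three tests agree on frozen portfolios. The last column is the right-hand side of \eqref{eq:lowerPD}. It is the default probability of a company that stakes its surplus every day with the probability $\pi(h^{-1/2})$. For $D=100$ and $x_0=150$ we have $\wh D=200$, and the lottery in Theorem \ref{thm:wealth} ii) ends in total loss with probability 25\%.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
Test & $\kappa$ & $\pi(h^{-1/2})$ & Default within one year\\
\hline
VaR, $\alpha=1\%$ & 1.16 & $1.0\cdot10^{-2}$ & 92\%\\
AVaR, $\alpha=2.5\%$ & 1.17 & $1.8\cdot10^{-3}$ & 37\%\\
Spectral, $\alpha=2.5\%$, $q=3$ & 1.47 & $2.0\cdot10^{-5}$ & 0.5\%\\
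\hline
\end{tabular}
\caption{Three tests that impose the same bound on Gaussian positions.}
\label{tab:num}
\end{table}

\section{Equivalence among risk constraints under frequent audits}

Fix $\theta$, $T$ and $D$. Two tests are \emph{equivalent} if the difference of their values $V_n$ tends to zero for every $U$ and every $y_0$.

\begin{theorem}\label{thm:equiv}
Equivalent tests have the same frontier. Two tests, each of which is strict or lenient, are equivalent if and only if they are of the same type and have the same frontier.
\end{theorem}

We therefore compare frontiers. Let $z_\alpha=\Phi^{-1}(\alpha)$. For $k\ge0$ put
\[
Z_k^*=(G-m_k)\one_{\{G\le z_\alpha\}}+\max(G-m_k,-k)\one_{\{G>z_\alpha\}},
\]
where $m_k$ is the unique number with $\E[Z_k^*]=0$. Let $s_\alpha=\|Z_0^*\|_2$.

\begin{proposition}\label{prop:frontier}
\begin{enumerate}[i)]
\item For the VaR test we have $0<s_\alpha<1$ and
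\[
F(c)=\frac{\theta^2}{2c}\Big(1-\E\big[(Z^*_{c\kappa/\theta}-G)^2\big]\Big)\ge\frac{s_\alpha^2\theta^2}{2c}.
\]
In particular, $\Psi(\sigma)\ge s_\alpha\theta\sigma$ for all $\sigma$ and all limits $\kappa$.
\item For every $L^1$-bounded test, $F(c)$ is of exact order $\sqrt{\log(1/c)}$ as $c\to0$.
\end{enumerate}
\end{proposition}

The two growth rates differ, so Theorem \ref{thm:equiv} gives the following.

\begin{corollary}
A VaR test is not equivalent to any risk-averse test. In particular, no choice of parameters makes it equivalent to an AVaR or ESP test.
\end{corollary}

\paragraph{Example.}
The payoff $Z_0^*$ is a far out-of-the-money call, financed by losses on an event of probability $\alpha$. Its VaR is zero, so every multiple of it passes. Direct integration shows that $m_0$ solves $\varphi(m)-m\Phi(-m)=\alpha m+\varphi(z_\alpha)$ and that
\[
s_\alpha^2=\Phi(-m_0)+\alpha+(m_0-z_\alpha)\varphi(z_\alpha).
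\]
For $\alpha=1\%$ we obtain $m_0\approx1.36$ and $s_\alpha\approx0.442$. Thus VaR costs the company at most a fixed fraction of the Sharpe ratio. Under a risk-averse test, part ii) and \eqref{eq:conj} below give $\Psi(\sigma)=O(\sqrt{\log\sigma})$, so high leverage is hardly rewarded.

\section{Conclusion}

When audits are frequent and the company can use options, the choice of the risk measure matters in two ways. Replacing VaR by Expected Shortfall removes most of the reward for leverage, but leaves the company free to gamble with the debt holders' money. To remove this freedom, a coherent tail risk measure must weight a rare loss more heavily than the square root of its probability, and this is also sufficient.

The default criterion covers all tests. The limit value is identified for strict and lenient tests in a Black--Scholes market. We leave open its form for the remaining tests, such as those with $q=2$ in Table \ref{tab:tests}, and for a stochastic market price of risk.

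\appendix

\section{Basic properties of tests and the default probability}

Constants $C$ may change from line to line. By the budget constraint and H\"older's inequality, every plan satisfies
\begin{equation}\label{eq:holder}
\E[(Y_k+D)^r]\le x_0^r\,e^{K_rkh},\qquad K_r=\frac{\theta^2r}{2(1-r)},\quad0<r<1 .
\end{equation}
For a compliant plan, the conditional law of $(Z_{k+1},G_{k+1})$ given $\mathcal F_{kh}$ is, on $\{Y_k>0\}$, the law of a pair $(Z,G)$ with
\begin{equation}\label{eq:pair}
Z\in\A,\qquad\E[\zeta Z]\le0,\qquad\sqrt h\,Z\ge-(Y_k+D)/Y_k .
\end{equation}
To \emph{repeat the return} $R=R(G)$ means to set $Y_{k+1}=Y_k(1+R(G_{k+1}))$ until closure.

\begin{lemma}\label{lem:basic}
Let $\A$ be a test and $a\ge0$.
\begin{enumerate}[i)]
\item If $Z+a\in\A$, then $\frac\kappa{\kappa+a}Z\in\A$. If $Z\in\A$, then $tZ\in\A$ for $t\in[0,1]$. Every $Z\ge-\kappa$ passes.
\item The function $\pi$ is non-increasing, and $-m\one_A\in\A$ if $\PP(A)<\pi(m)$. If $Z\in\A$ and $Z\le a-m\one_A$, then $\PP(A)\le\pi(\frac{\kappa m}{\kappa+a})$.
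\item A risk-averse test is $L^1$-bounded.
\item Every law with bounded support and mean zero is the law of some $R=R(G)$ with $\E[\zeta R]=0$. We call such an $R$ a \emph{fair bet}.
\item If $(\mu,\sigma^2)\in\K$, then $0\le\mu\le\theta\sigma$ and $(t\mu,t^2\sigma^2)\in\K$ for $t\in[0,1]$. Every $\sigma\ge0$ occurs in $\K$. Moreover, $\Psi$ is continuous, $0\le\Psi(\sigma)\le\theta\sigma$, and
\begin{equation}\label{eq:conj}
F(c)=\max_{\sigma\ge0}\Big\{\Psi(\sigma)-\frac c2\sigma^2\Big\}>0,\qquad\Psi(\sigma)=\inf_{c>0}\Big\{F(c)+\frac c2\sigma^2\Big\}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim in i), apply (T2) to $Z+a$ with $t=\kappa/(\kappa+a)$. The rest of i) and ii) follows from this, (T1) and (T2).

iii) Let $\beta=\beta(1)$ and $Z\in\A_0$. Write $Z=q_Z(V)$ with $V$ uniform, and put $B=\{V>1-\beta\}$. The function $t\mapsto\int_{1-t}^1q_Z$ is concave, vanishes at $0$ and $1$, and has maximum $\E[Z^+]$. Hence $\E[Z\one_B]\ge\beta\,\E[Z^+]$. The variable $Z'=\E[Z\mid\one_B]$ passes and is positive only on $B$. By (T3), $(Z'\wedge0)+1$ passes, and by risk aversion so does its mean $1-\E[Z\one_B]$. The constants that pass are bounded below, so $\E|Z|=2\E[Z^+]$ is bounded.

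iv) The variable $G+\theta\sqrt h/2$ is normal with variance one, and its mean is $\theta\sqrt h/2$ under $\PP$ and $-\theta\sqrt h/2$ under $\QQ$. Its absolute value has the same continuous law under both measures. Take for $R$ a function of this absolute value.

v) The bounds on $\mu$ follow from Chebyshev's association inequality and the Cauchy--Schwarz inequality. The scaling follows from i). For $0<u<1$, the digital payoff $\kappa(u^{-1}\one_{\{G>\Phi^{-1}(1-u)\}}-1)$ lies in $\A_0$ and has
\begin{equation}\label{eq:digital}
\mu=\theta\kappa\,\E[G\mid G>\Phi^{-1}(1-u)]>0,\qquad\sigma^2=\kappa^2(1-u)/u .
\end{equation}
So every $\sigma$ occurs, and scaling gives $F>0$. The function $s\mapsto\Psi(\sqrt s)$ is concave and lies between $0$ and $\theta\sqrt s$. It is therefore continuous and non-decreasing, and \eqref{eq:conj} is conjugate duality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:default} i)]
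\emph{Sufficiency.} Let $\A$ be strict, so that $\pi(m)\le Cm^{-2}$ for all $m>0$, and let $Z$ satisfy \eqref{eq:pair}. Put $\beta=\beta(1)$, $M=q_Z(1-\beta)^+$, $Z'=Z\wedge M$ and $L=M-Z'$. Then $Z'$ is bounded, and $Z'+1\in\A$ by (T3). Since $Z'+1\le M+1-t\one_{\{L\ge t\}}$, Lemma \ref{lem:basic} ii) gives
\begin{equation}\label{eq:tail}
\PP(L\ge t)\le\pi\Big(\frac{\kappa t}{\kappa+M+1}\Big)\le\frac{C(1+M)^2}{t^2},\qquad t>0 .
\end{equation}
Hence $\|L\|_{3/2}\le C(1+M)$. As $\E[\zeta Z']\le0$, the mean $e=\E[Z']$ satisfies
\[
e\le\E[(1-\zeta)Z']=\E[(\zeta-1)L]\le\|\zeta-1\|_3\|L\|_{3/2}\le C\sqrt h\,(1+M).
\]
By Lemma \ref{lem:basic} i), $\frac{\kappa}{\kappa+1+e^+}(Z'-e)\in\A_0$. If $M>0$, then $\PP(Z'=M)\ge\beta$, and $L^1$-boundedness gives $\beta(M-e)\le\E|Z'-e|\le C(1+e^+)$. Thus $M\le C+C\sqrt h(1+M)$. For small $h$, it follows that $M\le M_0$, with $M_0$ independent of $Z$ and $h$. Now \eqref{eq:tail} yields
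\[
\PP(Z\le-h^{-1/2})\le\PP(L\ge h^{-1/2})\le\pi(c\,h^{-1/2}),\qquad c=\kappa/(\kappa+M_0+1).
\]
Summing over the periods gives $\PD_n\le n\,\pi(c\sqrt{n/T})\to0$.

\emph{Necessity.} For $u<\pi(h^{-1/2})$, repeat the fair bet that equals $-1$ with probability $u$ and $u/(1-u)$ otherwise. This plan is compliant, which proves \eqref{eq:lowerPD}. So $\PD_n\to0$ implies $n\,\pi(\sqrt{n/T})\to0$, and by monotonicity $m^2\pi(m)\to0$.

It remains to consider a test that is not $L^1$-bounded. Take $Z_j\in\A_0$ with $2<\E[Z_j^-]\to\infty$. Some $m\ge1$ satisfies $m^2\PP(Z_j\le-m)\ge1$, since otherwise $\E[Z_j^-]\le2$. By boundedness and left-continuity there is a largest such $m$, say $m_j$. Then
\[
a_j:=\E[(Z_j+m_j)^-]\le\int_{m_j}^\infty t^{-2}\,\dd t=1/m_j ,
\]
so $\E[Z_j^-]\le m_j+1$ and $m_j\to\infty$. The variable $Z_j'=\frac\kappa{\kappa+a_j}\big(Z_j\vee(-m_j)-a_j\big)$ lies in $\A_0$. Its minimum $-m_j'$ is attained with probability at least $m_j^{-2}$, and $m_j'/m_j\to1$. For $n=\lfloor Tm_j'^2\rfloor$ we have $\sqrt h\,m_j'\ge1$. Repeating a fair bet with the law of $Z_j'/m_j'$ is therefore compliant. It leads to default with probability at least $1-(1-m_j^{-2})^n\to1-e^{-T}$.
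\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:default} ii)]
Choose $\lambda>0$ and $m_j\to\infty$ with $m_j^2\pi(m_j)>17\lambda$. For $n=\lfloor Tm_j^2/16\rfloor$ and large $j$, we have $\pi(4/\sqrt h)\ge\pi(m_j)>\lambda h$. Repeat the fair bet that equals $-4$ with probability $\lambda h$ and $4\lambda h/(1-\lambda h)$ otherwise. If $3y_0e^{5\lambda T}\le D$, the assets stay non-negative for large $j$, and the plan is compliant. Its expected utility tends to $e^{-\lambda T}\sqrt{y_0e^{4\lambda T}}=\sqrt{y_0}\,e^{\lambda T}$. On the other hand, every plan satisfies
\[
\Big(\E\sqrt{Y_n^+}\Big)^2\le\E[\xi_T^{-1}]\,\E[\xi_TY_n^+]\le e^{\theta^2T}\Big(y_0+D\|\xi_T\|_2\,\PP(Y_n<0)^{1/2}\Big).
\]
If $\theta^2<2\lambda$, asymptotic optimality keeps $\PP(Y_n<0)$ away from zero along this subsequence.
\end{proof}

Part iii) is proved in Appendix C.

\section{Proof of the limit theorem}

Let $d\in\{0,D\}$. A function $w$ on $(0,\infty)^2$ is a \emph{$d$-majorant} if it is non-decreasing in both variables, if $U(y)\le w(\tau,y)\le Ce^{C\tau}(1+y)^p$, and if for all $\tau,s,y>0$
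\begin{align}
w(\tau+s,y)&\ge\E\big[w\big(\tau,ye^{(\mu-\sigma^2/2)s+\sigma\sqrt s\,G}\big)\big]&&\text{for }(\mu,\sigma^2)\in\K,\label{eq:M1}\\
w(\tau+s,y)&\ge\frac{y+D}{y'+D}\,w(\tau,y')&&\text{for }y'>y,\text{ in case }d=D.\label{eq:M2}
\end{align}
A \emph{$d$-supersolution} is a non-negative $w\in C^{1,2}([0,\infty)\times(0,\infty))$ with $w(0,\cdot)\ge U$ and
\begin{equation}\label{eq:super}
w_\tau\ge\mu yw_y+\tfrac12\sigma^2y^2w_{yy}\quad\text{for }(\mu,\sigma^2)\in\K,\qquad(y+d)w_y\le w .
\end{equation}

\paragraph{Step 1: Smoothing a majorant.}

\begin{lemma}\label{lem:smooth}
\begin{enumerate}[i)]
\item Every $d$-supersolution dominates $v_d$.
\item For every $d$-majorant $w$ and $\delta\in(0,1]$ there is a smooth $d$-supersolution $w^\delta$, concave and non-decreasing in $y$, such that
\[
U(y)\le w^\delta(\tau,y)\le e^\delta w(\tau+\delta,y),\qquad|y^j\partial_\tau^i\partial_y^jw^\delta|\le C_{i,j,\delta}\,e^{C\tau}(1+y)^p .
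\]
\end{enumerate}
\end{lemma}

\begin{proof}
i) The first inequality in \eqref{eq:super} extends to the closed convex hull of $\K$, hence to $\mu=\Psi(\sigma)$. By It\^o's formula, $e^{-\Lambda_t}w(\tau-t,\bar Y_t)$ is a non-negative local supermartingale. So $\E[e^{-\Lambda_\tau}U(\bar Y_\tau)]\le w(\tau,y)$.

ii) A function that is monotone in each variable is Lebesgue measurable. Take a smooth probability density $\eta$ with compact support in $(0,1)^2$, and put
\[
w^\delta(\tau,y)=e^\delta\iint w(\tau+\delta a_1,ye^{-\delta a_2})\,\eta(a_1,a_2)\,\dd a_1\dd a_2 .
\]
This is a convolution in $(\tau,\log y)$, which gives smoothness and the bounds on the derivatives. Monotonicity and the upper bound are clear, and $w^\delta\ge e^\delta U(e^{-\delta}y)\ge U(y)$.

The function $w^\delta$ inherits \eqref{eq:M1}. Differentiating at $s=0$ gives the first inequality in \eqref{eq:super}. In particular $\frac12\sigma^2y^2w^\delta_{yy}\le w^\delta_\tau$ for every $\sigma$, so $w^\delta$ is concave in $y$. For $d=0$, the second inequality in \eqref{eq:super} follows from concavity and non-negativity. For $d=D$, note that $(ty+D)/(ty'+D)\ge(y+D)/(y'+D)$ if $t\le1$ and $y<y'$. So $w^\delta$ inherits \eqref{eq:M2}. Letting $s\to0$ shows that $w^\delta/(y+D)$ is non-increasing in $y$, as required.
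\end{proof}

\paragraph{Step 2: The control problem.}
Put $\wh U_D=\wh U$ and $\wh U_0=U$.

\begin{lemma}\label{lem:control}
The function $v_d$ is a continuous $d$-majorant. It does not change if $U$ is replaced by $\wh U_d$ in its definition.
\end{lemma}

\begin{proof}
Let $A_t=e^{-\Lambda_t}(\bar Y_t+d)$ and $\bar\xi_t=\exp(-\theta B_t-\theta^2t/2)$. Since $\Psi(\sigma)\le\theta\sigma$, the process $\bar\xi A$ is a supermartingale. So $\E[A_\tau^p]\le(y+d)^pe^{K_p\tau}$, as in \eqref{eq:holder}. The function $u(x)=\wh U_d(x-d)$ is concave with $u(0)=0$, so $tu(x)\le u(tx)$ for $t\le1$. Thus $e^{-\Lambda_\tau}U(\bar Y_\tau)\le u(A_\tau)\le C(1+A_\tau^p)$, which gives the growth bound.

Pausing with $\sigma=\lambda=0$ shows that $v_d\ge U$ and that $v_d$ is non-decreasing in $\tau$. For a fixed control, $\bar Y_\tau$ is an increasing affine function of $y$ with non-negative intercept. Hence
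\begin{equation}\label{eq:scale}
v_d(\tau,y)\le v_d(\tau,ay)\le a\,v_d(\tau,y),\qquad a\ge1 .
\end{equation}

For \eqref{eq:M2}, move from $y$ to $y'$ in time $s$ with $\sigma=0$ and constant $\lambda$. Then $e^{-\Lambda_s}=(y+D)/(y'+D)$. For \eqref{eq:M1}, use the constant control $(\sigma,0)$ on $[0,s]$, and note that $\Psi(\sigma)\ge\mu$. Then round $\bar Y_s$ down to a finite grid and continue with an independent copy of a nearly optimal control for the grid point. Let the grids increase to a countable dense set that contains the jumps of $v_d(\tau,\cdot)$, if any, and use monotone convergence.

Next, fix a control on $[0,\tau]$ and follow it until $\tau-s$. If $d=D$ and $\bar Y_{\tau-s}<\wh y$, move to $\wh y$ in time $s/2$ as above. Otherwise pause. This bounded control gives $v_d(\tau-s/2,y)\ge\E[e^{-\Lambda_{\tau-s}}\wh U_d(\bar Y_{\tau-s})]$. By Fatou's lemma, $v_d(\tau-,y)\ge\E[e^{-\Lambda_\tau}\wh U_d(\bar Y_\tau)]$. This proves the last claim and left-continuity in $\tau$.

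For right-continuity, take a control on $[0,\tau+s]$ and write $\E_\tau$ for the conditional expectation at time $\tau$. Put $x=\bar Y_\tau+d$, $X=e^{\Lambda_\tau}A_{\tau+s}$ and $\bar\zeta=\bar\xi_{\tau+s}/\bar\xi_\tau$. Then $\E_\tau[\bar\zeta X]\le x$ and $e^{-\Lambda_{\tau+s}}U(\bar Y_{\tau+s})\le e^{-\Lambda_\tau}u(X)$. Let $N=\{\bar\zeta<1-\eps\}$. Jensen's inequality for $X\one_{N^c}$ and H\"older's inequality on $N$ give
\[
\E_\tau[u(X)]\le\frac{u(x)}{1-\eps}+C\,\PP(N)+Cx^p\,\E\big[\bar\zeta^{-p/(1-p)}\one_N\big]^{1-p}.
\]
Multiply by $e^{-\Lambda_\tau}$, take expectations, use $e^{-\Lambda_\tau}x^p\le A_\tau^p$, and let $s\to0$. The error terms vanish uniformly in the control, so $v_d(\tau+,y)\le v_d(\tau,y)/(1-\eps)$. Together with \eqref{eq:scale}, this proves joint continuity.
\end{proof}

\paragraph{Step 3: The lower bound.}

\begin{lemma}\label{lem:lower}
For every test, $\liminf_nV_n\ge v_0(T,y_0)$. For a lenient test, $\liminf_nV_n\ge v_D(T,y_0)$.
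\end{lemma}

\begin{proof}
Let $V^h(j,y)$ be the value with $j$ periods of length $h$ and initial surplus $y$, taken over the compliant plans in which $Y_k$ is a function of $G_1,\dots,G_k$. Put $w(\tau,y)=\liminf_nV^h(\lfloor\tau/h\rfloor,y)$. It suffices to show that $w$ is a $0$-majorant, and a $D$-majorant if the test is lenient. Indeed, Lemma \ref{lem:smooth} then gives $v_d(T-\delta,y_0)\le e^\delta w(T,y_0)$, and we let $\delta\to0$.

Since $0\in\A$, the value $V^h$ is at least $U$ and is non-decreasing in $j$. Adding a positive constant to a compliant plan leaves it compliant, by Lemma \ref{lem:basic} i). So $V^h$ is non-decreasing in $y$. The growth bound follows from \eqref{eq:holder}. The rounding argument of Step 2, with the excess over the grid point carried along as a constant, shows that every such plan satisfies
\begin{equation}\label{eq:paste}
V^h(i+j,y)\ge\E\big[V^h(j,Y_i)\one_{\{Y_i>0\}}\big].
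\end{equation}
We apply this with $i=\lfloor s/h\rfloor$ and $j=\lfloor\tau/h\rfloor$, so that $i+j\le\lfloor(\tau+s)/h\rfloor$.

To prove \eqref{eq:M1}, we may assume $\sigma>0$. Let $Z=q_Z(\Phi(G))\in\A_0$ generate $(\mu,\sigma^2)$. Its price is $a_h=\E[\zeta Z]=-\mu\sqrt h+O(h)$. The variable $Z^h=\frac\kappa{\kappa+|a_h|}(Z-a_h)$ passes and has price zero. Repeat the return $\sqrt h\,Z^h$. The logarithmic returns are independent and uniformly $O(\sqrt h)$, with mean $h(\mu-\sigma^2/2)+o(h)$ and variance $h\sigma^2+o(h)$. So $Y_i$ converges in law to the lognormal variable $\Upsilon$ that appears in \eqref{eq:M1}. If $w(\tau,z)>t$, then $V^h(j,z)>t$ for large $n$, and hence $\liminf_n\PP(V^h(j,Y_i)>t)\ge\PP(\Upsilon\ge z)$. The supremum of the right-hand side over such $z$ is $\PP(w(\tau,\Upsilon)>t)$. Integrating over $t>0$ and using Fatou's lemma and \eqref{eq:paste}, we obtain \eqref{eq:M1}.

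To prove \eqref{eq:M2} for a lenient test, define $u$ by $(1-u)^i=(y+D)/(y'+D)$, so that $u=O(h)$. In each period, make the fair bet that loses all assets on an event $A$ of probability $u$ and divides them by $1-u$ otherwise. The scaled gain is at least $-m\one_A$ with $m=(y+D)/(y\sqrt h)$. Since $u=O(m^{-2})$, we have $u<\pi(m)$ for small $h$, so the plan is compliant. It ends at $y'$ with probability $(y+D)/(y'+D)$, and \eqref{eq:paste} gives \eqref{eq:M2}.
\end{proof}

\paragraph{Step 4: An estimate for one period.}

\begin{lemma}\label{lem:one}
Fix a test and $C_0\ge1$. Let $f$ be continuous and concave on $[-M,\infty)$, where $1\le M\le C_0$, with $f(0)=0$, $f'(0)=1$ and $f(r)\le C_0(1+r^+)^p$. Suppose that $f$ is $C^3$ on $[-\frac12,\frac12]$, with $|f'''|\le C_0$ there, and that $c=-f''(0)\in[1/C_0,C_0]$. Then
\[
\E[f(\sqrt h\,Z)]\le hF(c)+o(h)
\]
for all $Z\in\A$ with $\sqrt h\,Z\ge-M$ and $\E[\zeta Z]\le0$, uniformly in $f$ and $Z$.
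\end{lemma}

\begin{proof}
All error terms below are uniform in $f$ and $Z$. Put $R=\sqrt h\,Z$. Since $F>0$, we may assume $\E[f(R)]\ge0$. Let
\[
b=h^{1/8},\qquad\bar R=(R\wedge b)\vee(-b),\qquad L=(\bar R-R)^+\in[0,C_0],\qquad c'=c-C_0b .
\]
For small $h$ we have $f''\le-c'\le-1/(2C_0)$ on $[-b,b]$. On the event $\Gamma=\{|\zeta-1|\le b^2\}$, this gives $f'(b)-\zeta\le-c'b/2$ and $f'(-b)-\zeta\ge c'b/2$. By concavity, $f(R)\le f(\bar R)+f'(\bar R)(R-\bar R)$. Therefore, on $\Gamma$,
\[
f(R)-\zeta R\le(1-\zeta)\bar R-\frac{c'}2\bar R^2-\frac{c'b}2L .
\]
Off $\Gamma$, the same inequality holds after adding $C(1+\zeta+\zeta^{-p/(1-p)})$ to the right-hand side, by the growth of $f$ and $R\ge-C_0$. On $\Gamma^c$ we have $|G|\ge h^{-1/4}/C$, so this extra term contributes $o(h)$ to the expectation. Since $\E[\zeta R]\le0$, we obtain
\begin{equation}\label{eq:one}
0\le\E[f(R)]\le\E\Big[(1-\zeta)\bar R-\frac{c'}2\bar R^2\Big]-\frac{c'b}2\,\E[L]+o(h).
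\end{equation}
Now $(1-\zeta)\bar R-\frac{c'}4\bar R^2\le(1-\zeta)^2/c'$, which has expectation $O(h)$. So \eqref{eq:one} yields $\E[\bar R^2]=O(h)$ and $\E[L]=O(h/b)$. Consequently,
\[
\PP(R>b)=O(h/b^2),\qquad\E[\bar R]\le\E[(1-\zeta)\bar R]+\E[\zeta L]=O(h/b).
\]
Put $\bar Z=\bar R/\sqrt h$. Then $\E[\bar Z^2]=O(1)$ and $(\E[\bar Z])^+=O(h^{3/8})$. As $\PP(R>b)\to0$, conditions (T3) and (T1) give $\bar Z+\eps_h\in\A$ for some $\eps_h\to0$. By Lemma \ref{lem:basic} i),
\[
\tilde Z=\frac{\kappa}{\kappa+\eps_h+(\E[\bar Z])^+}\,\big(\bar Z-\E[\bar Z]\big)\in\A_0 ,
\]
and the prefactor tends to one. Finally, $(1-\zeta)/\sqrt h\to\theta G$ in $L^2$, and $\E[\bar Z^2]\ge\operatorname{Var}(\bar Z)$. Hence \eqref{eq:one} gives
\[
h^{-1}\E[f(R)]\le\theta\,\E[G\tilde Z]-\frac c2\,\E[\tilde Z^2]+o(1)\le F(c)+o(1).
\]
The last step uses the Hardy--Littlewood inequality $\E[G\tilde Z]\le\E[G\,q_{\tilde Z}(\Phi(G))]$.
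\end{proof}

\paragraph{Step 5: The upper bound.}

\begin{lemma}\label{lem:upper}
Fix a test and $\eps>0$. There is $C_\eps$ such that, for all large $n$, every compliant plan satisfies
\begin{align}
\E[\wh U(Y_n)]&\le v_D(T,y_0)+\eps,\label{eq:upD}\\
\E[U(Y_n^+)]&\le v_0(T,y_0)+\eps+C_\eps\,\E[Y_n^-].\label{eq:up0}
\end{align}
\end{lemma}

\begin{proof}
Let $0<\delta\le\min(1,D)$ and let $w=v_d^\delta$ be given by Lemmas \ref{lem:smooth} and \ref{lem:control}. Constants may now depend on $\delta$. Let $\bar w(\tau,\cdot)$ equal $w(\tau,\cdot)$ on $[\delta/2,\infty)$, and continue it to the left by its tangent. For $0\le\tau\le T$ and $y\ge-D$ put
\[
H(\tau,y)=\bar w(\tau,y+\delta)+H^0(\tau,y),\qquad H^0(\tau,y)=\delta e^{K_p\tau}(y+D)^p .
\]
The function $\bar w(\tau,\cdot)$ is concave and non-decreasing, with slope at most some $C_\delta$. The second inequality in \eqref{eq:super} at the point $\delta/2$ says that $\bar w(\tau,-d)\ge0$. Since $w\ge U$, it follows that
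\begin{equation}\label{eq:Hlow}
H(\tau,y)\ge\wh U(y)\quad\text{if }d=D,\qquad H(\tau,y)\ge U(y^+)-C_\delta y^-\quad\text{if }d=0 .
\end{equation}

Fix $y>0$ and put $z=y+\delta$. Each of $H$, $zH_y$ and $-z^2H_{yy}$ at $(\tau,y)$ lies between $z^p/C$ and $Cz^p$. The lower bounds come from $H^0$ and the upper bounds from Lemma \ref{lem:smooth}. Likewise, $|H_{\tau\tau}(\tau,y)|$ and $z^3|H_{yyy}(\tau,y+zr)|$, for $|r|\le\frac12$, are at most $Cz^p$. Hence
\[
f(r)=\frac{H(\tau,y+zr)-H(\tau,y)}{zH_y(\tau,y)},\qquad r\ge-\frac{y+D}z,
\]
satisfies the hypotheses of Lemma \ref{lem:one}, with $C_0$ independent of $(\tau,y)$ and $c=-zH_{yy}/H_y$. Let $Z$ satisfy \eqref{eq:pair} with $Y_k=y$. Applying Lemma \ref{lem:one} to $(y/z)Z\in\A$, we get
\[
\E\big[H(\tau,y+y\sqrt h\,Z)\big]\le H(\tau,y)+h\sup_{(\mu,\sigma^2)\in\K}\Big\{\mu zH_y+\tfrac12\sigma^2z^2H_{yy}\Big\}+o(h)z^p .
\]
By \eqref{eq:super}, the contribution of $\bar w$ to the supremum is at most $w_\tau(\tau,z)$. As $\mu\le\theta\sigma$, that of $H^0$ is at most $\theta^2(H^0_y)^2/(2|H^0_{yy}|)=K_pH^0=H^0_\tau$. So the supremum is at most $H_\tau$, and
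\[
\E\big[H(\tau,y+y\sqrt h\,Z)\big]\le(1+o(h))\,H(\tau+h,y),
\]
uniformly in $y>0$, $\tau\le T-h$ and $Z$.

Let $N$ be the first $k$ with $Y_k\le0$, or $n$ if there is none. The process $M_k=H(T-(k\wedge N)h,Y_{k\wedge N})+C_\delta D$ is non-negative and satisfies $\E[M_{k+1}]\le(1+o(h))\E[M_k]$. Since $Y_N=Y_n$, we conclude that
\[
\E[H(T-Nh,Y_n)]\le H(T,y_0)+o(1)\le e^\delta v_d(T+\delta,y_0+\delta)+\delta e^{K_pT}x_0^p+o(1).
\]
Choose $\delta$ small, using the continuity of $v_d$, and apply \eqref{eq:Hlow}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Lemma \ref{lem:lower} and \eqref{eq:upD} give the first claim and the lenient case. For a strict test, $\E[Y_n^-]\le D\,\PD_n\to0$ by Theorem \ref{thm:default} i), and we use \eqref{eq:up0}.
\end{proof}

\section{The optimal wealth and the equivalence of tests}

\subsection{Power utilities}

\begin{lemma}\label{lem:power}
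Let $d\in\{0,D\}$.
\begin{enumerate}[i)]
\item If $U(y)$ is a positive multiple of $y^{1-\gamma}$ with $0<\gamma<1$, then
\[
U(ye^{F(\gamma)T})\le v_d(T,y)\le U((y+d)e^{F(\gamma)T}).
\]
\item Let $0<\gamma\ne1$, $u_\gamma(x)=(x^{1-\gamma}-1)/(1-\gamma)$ and $U(y)=u_\gamma(1+y)$. With $b=\max(D,\gamma^{1/(\gamma-1)})>1$,
\[
u_\gamma(ye^{F(\gamma)T})\le v_d(T,y)\le u_\gamma((y+b)e^{F(\gamma)T}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For the lower bounds, take $\lambda=0$ and the constant $\sigma$ that attains $F(\gamma)$ in \eqref{eq:conj}. For the upper bounds, let $A=((y+b)e^{F(\gamma)\tau})^{1-\gamma}$, with $b=d$ in case i). Put $w=A/(1-\gamma)$ in case i), where we may assume $U(y)=y^{1-\gamma}/(1-\gamma)$, and $w=(A-1)/(1-\gamma)$ in case ii). With $t=y/(y+b)$, Lemma \ref{lem:basic} v) gives
\[
\mu yw_y+\tfrac12\sigma^2y^2w_{yy}=A\big(t\mu-\tfrac\gamma2t^2\sigma^2\big)\le AF(\gamma)=w_\tau .
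\]
Moreover, $(y+d)w_y\le A\le w$. In case ii), the last inequality says that $\gamma A\ge1$ if $\gamma<1$ and $\gamma A\le1$ if $\gamma>1$, and this holds by the choice of $b$. So $w$ is a $d$-supersolution, and Lemma \ref{lem:smooth} i) applies.
\end{proof}

\subsection{Proof of Proposition \ref{prop:frontier}}

i) Put $k=c\kappa/\theta$. After rescaling, $F(c)$ equals $\theta^2/c$ times the supremum of
\[
\E[GZ]-\tfrac12\E[Z^2]=\tfrac12\big(1-\E[(Z-G)^2]\big)
\]
over the bounded non-decreasing functions $Z$ of $G$ with mean zero and $Z\ge-k$ on $\{G>z_\alpha\}$. Under the last constraint, $Z_k^*$ maximizes $(G-m_k)Z-Z^2/2$ pointwise. So it is optimal among all square-integrable $Z$ with mean zero that satisfy this constraint. It is non-decreasing in $G$. Truncating it at $\pm N$ and recentering by Lemma \ref{lem:basic} i) shows that it is an $L^2$-limit of admissible variables. This proves the formula.

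The variable $Z_0^*$ satisfies the constraint for every $k$. From $Z_0^*(G-m_0-Z_0^*)=0$ we get $\E[GZ_0^*]=s_\alpha^2$, so its objective value is $s_\alpha^2/2$. Since $Z_0^*$ is neither $0$ nor $G$, and $1-s_\alpha^2=\E[(Z_0^*-G)^2]$, we have $0<s_\alpha<1$. The bound on $\Psi$ follows from \eqref{eq:conj}.

ii) Let $c<1$ and $t=\sqrt{2\log(1/c)}$. For $Z\in\A_0$,
\[
\theta GZ-\frac c2Z^2\le\theta t|Z|+\frac{\theta^2}{2c}\big((|G|-t)^+\big)^2,\qquad\E\big[((|G|-t)^+)^2\big]\le e^{-t^2/2}=c .
\]
Hence $F(c)\le Ct+\theta^2/2$. Conversely, \eqref{eq:digital} with $u=c$ gives $F(c)\ge\theta\kappa\,\Phi^{-1}(1-c)-\kappa^2/2$, and $\Phi^{-1}(1-c)/t\to1$. \qed

\medskip
The conjugate frontier of $a\A$ is $F_a(c)=aF(ac)$. For an $L^1$-bounded test, part ii) therefore gives
\begin{equation}\label{eq:tight}
F_a(c)\to0\quad\text{as }a\to0,\qquad\text{for every }c>0 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:default} iii)}

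If $\A$ is strict, take $\ell_n=\sqrt h$. Then $\PD_n\to0$, and $V_n\to U(y_0e^{F(1/2)T})>U(y_0)$ by Theorem \ref{thm:limit} and Lemma \ref{lem:power}.

Conversely, suppose that $(\ell_n)$ has the two properties. The proof of \eqref{eq:lowerPD} shows that $n\,\pi(1/\ell_n)\to0$. Assume that $\ell_n/\sqrt h\to0$ along a subsequence. For any $a>0$, the compliant plans then eventually satisfy \eqref{eq:rule} for the test $a\A$. By \eqref{eq:up0}, $\PD_n\to0$ and Lemma \ref{lem:power}, we get $\liminf_nV_n\le U(y_0e^{F_a(1/2)T})$. In view of \eqref{eq:tight}, this contradicts $\liminf_nV_n>U(y_0)$. So $1/\ell_n\le C\sqrt n$ for all $n$. It follows that $n\,\pi(C\sqrt n)\to0$, and $\A$ is strict. \qed

\subsection{Proof of Theorem \ref{thm:wealth}}

i) By Theorem \ref{thm:limit} and \eqref{eq:upD}, $\E[\wh U(Y_n)-U(Y_n^+)]\to0$. The integrand is a continuous non-negative function of $X_T$ that is positive on $(0,\wh D)$. This proves the first claim.

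Let $\bar\gamma>1$ bound the relative risk aversion, and let $\sigma_*$ attain $F(\bar\gamma)$ in \eqref{eq:conj}. Then $\sigma_*>0$. Take any control $\sigma$ with $\lambda=0$, and put $\sigma'=\sigma\vee\sigma_*$ and $s_t=(\sigma_t'^2-\sigma_t^2)^{1/2}$. With an additional independent Brownian motion $B'$, let
\[
N_t=\exp\Big(\int_0^t\big(\Psi(\sigma_r')-\Psi(\sigma_r)-\tfrac12s_r^2\big)\,\dd r+\int_0^ts_r\,\dd B'_r\Big).
\]
Then $\bar Y'=\bar YN$ solves \eqref{eq:sde} for the control $(\sigma',0)$ and the Brownian motion $B''=\int(\sigma\,\dd B+s\,\dd B')/\sigma'$. Conditionally on the original filtration, $N_T^{1-\bar\gamma}$ has expectation
\[
\exp\Big((1-\bar\gamma)\int_0^T\big(\Psi(\sigma'_r)-\Psi(\sigma_r)-\tfrac{\bar\gamma}2s_r^2\big)\,\dd r\Big)\le1 ,
\]
by the choice of $\sigma_*$. As $y^{\bar\gamma}U'(y)$ is non-decreasing, $U$ is an increasing convex function of $-y^{1-\bar\gamma}$. Jensen's inequality gives $\E[U(\bar Y'_T)]\ge\E[U(\bar Y_T)]$.

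Choose $k>\theta$ with $y_0e^{-(k-\theta)\sigma_*T}\le\wh y/4$. Under the measure with density $\exp(-kB''_T-k^2T/2)$, the drift rate of $\bar Y'$ is at most $-(k-\theta)\sigma_*$. By Markov's inequality, this measure gives mass at least $\frac12$ to $\{\bar Y'_T\le\wh y/2\}$. By the Cauchy--Schwarz inequality, $\PP(\bar Y'_T\le\wh y/2)\ge\frac14e^{-k^2T}$. Lemma \ref{lem:control} now yields
\[
v_D(T,y_0)\ge\E[\wh U(\bar Y'_T)]\ge\E[U(\bar Y_T)]+\tfrac14e^{-k^2T}\min_{[0,\wh y/2]}(\wh U-U).
\]
The last term is positive and does not depend on $\sigma$. Hence $v_D(T,y_0)>v_0(T,y_0)$.

Apply \eqref{eq:up0} with $\eps$ equal to half of this difference. It shows that $\liminf_n\E[Y_n^-]>0$, and thus $c=\liminf_n\PP(X_T<D)>0$. By the first claim, $\PP(\eps'<X_T<D)\to0$ for every $\eps'>0$, which completes the proof of i).

\medskip
ii) By \eqref{eq:holder}, the laws of $X_T$ over all plans are tight, and all functions of growth order less than one are uniformly integrable. Let $P$ be a weak limit point of $P_a$ as $a\to0$. The tests $a\A$ are lenient, and $v_D\ge\wh U$ by Lemma \ref{lem:control}. So Theorem \ref{thm:limit} gives
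\[
\int U((x-D)^+)\,P(\dd x)\ge\wh U(y_0)=x_0\,U(\wh y)/\wh D .
\]
For $0<r<1$, let $g_r$ be the concave envelope of $((x-D)^+)^r$ on $[0,\infty)$. Inequality \eqref{eq:upD} holds for every compliant plan, so we may apply it with the utility $y^r$. With Lemma \ref{lem:power} i) and \eqref{eq:tight}, it gives $\int g_r\,\dd P\le x_0^r$. For $x'>\max(x,D)$ we have $g_r(x)\ge x(x'-D)^r/x'$, so $\liminf_{r\to1}g_r(x)\ge x$. By Fatou's lemma, $\int x\,P(\dd x)\le x_0$. Finally, $U((x-D)^+)\le x\,U(\wh y)/\wh D$, with equality only at $0$ and $\wh D$. Hence $P$ is carried by these two points and has mean $x_0$.

\medskip
iii) The limit of $V_n$ follows from Theorem \ref{thm:limit} and Lemma \ref{lem:power}. If $(\theta/\gamma)G$ passes, then symmetric truncation, (T3) and Lemma \ref{lem:basic} i) show that it is an $L^2$-limit of elements of $\A_0$. So $F(\gamma)=\theta^2/(2\gamma)$. The limit of $V_n$ is then Merton's value $\E[U(Y^*)]$, where $Y^*=(U')^{-1}(\nu\xi_T)$ as in \eqref{eq:insured}. The variable
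\[
\Delta_n=\big(U(Y^*)-\nu\xi_TY^*\big)-\big(U(Y_n^+)-\nu\xi_TY_n^+\big)
\]
is non-negative. By the budget constraint, $\E[\Delta_n]\le o(1)+\nu D\,\E[\xi_T\one_{\{Y_n\le0\}}]\to0$. Strict concavity gives $Y_n^+\to Y^*$ in probability. Since $\PD_n\to0$, the same holds for $Y_n$. \qed

\subsection{Proof of Theorem \ref{thm:equiv}}

Consider two equivalent tests with conjugate frontiers $F_1$ and $F_2$, and take the utility of Lemma \ref{lem:power} ii). The two sequences of values have a common limit point. By Theorem \ref{thm:limit} and Lemma \ref{lem:power},
\[
y_0e^{F_1(\gamma)T}\le(y_0+b)e^{F_2(\gamma)T}\qquad\text{for all }y_0>0 .
\]
Letting $y_0\to\infty$ and exchanging the tests gives $F_1(\gamma)=F_2(\gamma)$ for $\gamma\ne1$. Both functions are convex, so they also agree at $\gamma=1$. By \eqref{eq:conj}, the frontiers coincide.

Now let two tests have the same frontier. If both are strict or both are lenient, they are equivalent by Theorem \ref{thm:limit}. If one is strict and the other is lenient, their values tend to $v_0(T,y_0)$ and $v_D(T,y_0)$, respectively. For $U(y)=\sqrt y$, these limits differ by Theorem \ref{thm:wealth} i). \qed

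\end{document}
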